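# Exact Rank Detection in Neural Networks from Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a neural network trained on finitely many noisy examples has a first layer of *exactly* low rank. The label depends on the $d$-dimensional input through $k$ unknown directions, and the first layer is a product of $L\ge2$ matrices trained with weight decay $\lambda$. For Gaussian inputs and smooth norm-bounded networks of any fixed depth and any width, we prove that every second-order stationary point of the training objective has first-layer rank at most $k$ once the sample size reaches $d\lambda^{-(2L-1)/(L-1)}$, up to logarithmic factors. A lower bound shows that this rate is optimal for every $L$. We also give guarantees for correlated inputs, and for ReLU networks on non-Gaussian data.

## 1 Introduction

In many prediction problems the input is high dimensional while the label depends on only a few directions. Examples include the multi-index models of sufficient dimension reduction (Li, 1991), teacher networks with a narrow first layer, and the classification of Gaussian mixtures. The learner knows neither the directions nor their number $k$.

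A simple way to make a network look for these directions is to put linear layers in front of it and train with weight decay. If the first layer is $W=W_L\cdots W_1$, the penalty $\frac\lambda2\sum_j\|W_j\|_F^2$ acts on the singular values of $W$ as

$$\frac{\lambda L}{2}\sum_i\sigma_i(W)^{2/L},$$

which is a nuclear norm penalty when $L=2$. In experiments, weight decay drives such products toward low rank (Parkinson et al., 2023; Kobayashi et al., 2024).

For linear least squares, it is well understood when the nuclear norm selects the correct rank from noisy data (Bach, 2008). To our knowledge, the same question has remained open for nonlinear networks. Existing analyses either work with the population risk or show that the trailing singular values are small. Sampling noise perturbs every entry of the gradient, and these analyses do not say whether the extra singular values are zero.

We show that they are zero, and we determine how many samples this takes. With one extra linear layer, $n=\widetilde O(d/\lambda^3)$ samples force rank at most $k$ at every norm-bounded second-order stationary point. With $L$ factors, the exponent $3$ becomes $(2L-1)/(L-1)$. These exponents cannot be lowered, and no sample size suffices when $L=1$.

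The conclusion is exact: the trained network is a function of at most $k$ linear features, and no singular values need to be thresholded. The network does not have to represent the target. If it predicts better than every network of rank $k-1$, its rank equals $k$.

Analyses of the linear case expand around a unique population solution with an invertible Hessian. A network has many stationary points, and its Hessian is often singular. Our proof uses only that the curvature in the first-layer bias is nonnegative and bounded.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states and discusses the results. Sections 5 and 6 prove the deterministic and randomized results, and Section 7 lists what remains open.

## 2 Related works

### 2.1 Approximate and population guarantees

Mousavi-Hosseini et al. (2023) show that online SGD with sufficiently strong weight decay brings the first layer of a two-layer network close to the relevant subspace, for isotropic Gaussian inputs. Tsikouras et al. (2025) allow any smooth network and arbitrarily weak decay, at approximate second-order stationary points of the population risk. They observe that Stein's identity links the gradient in the weights to the Hessian in the bias. We use this observation, and the Appendix compares the two analyses.

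Other works bound a numerical or effective rank using depth (Timor et al., 2023; Jacot, 2023), added linear layers (Parkinson et al., 2023), or the batch size of SGD (Galanti et al., 2022; K. Chen et al., 2024). These bounds do not give rank at most $k$ from a noisy sample at a fixed depth.

### 2.2 Exact guarantees from finite samples

Bach (2008) gives conditions for rank consistency of nuclear norm least squares in fixed dimension, in the regime $\lambda\to0$ and $\lambda\sqrt n\to\infty$. Bunea et al. (2011) give finite-sample rank selection for multi-output linear regression. Kim et al. (2025) study stationary points of factorized updates under restricted strong convexity, which we do not assume. The closest nonlinear result is by Y. Chen et al. (2023). They show that global minimizers of kernel ridge regression with a learned linear map have exactly low rank with probability tending to one.

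| | Predictor | Points covered | Conclusion |
|---|---|---|---|
| Bach (2008) | linear | empirical minimizer | exact rank, asymptotically |
| Y. Chen et al. (2023) | kernel ridge | empirical global minimizers | exact low rank, asymptotically |
| Parkinson et al. (2023) | shallow ReLU with linear layers | minimum-cost interpolants | approximate low rank |
| Mousavi-Hosseini et al. (2023) | two-layer | SGD iterates, strong decay | near the subspace |
| Tsikouras et al. (2025) | smooth, deep | population second-order points | in or near the subspace |
| This paper | smooth, deep | empirical second-order points | rank $\le k$, optimal sample size up to logarithms |

*Table 1: Guarantees on the rank of a learned linear map.*

## 3 Problem setup

**Notations.** The sample is $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$ and $n\ge3$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a $k$-dimensional subspace $\mathcal S$, let $Q$ be the orthogonal projection onto $\mathcal S$ and let $P=I-Q$. We put $p=2/L$. The compact singular value decomposition of $W$ is $UDV^\top$, with $D=\operatorname{diag}(\sigma_i)\succ0$.

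**Method.** The network has an activation $\phi$, arbitrary widths, and layers

$$h^1=Wx+b\in\mathbb R^m,\qquad h^{j+1}=A_j\phi(h^j)+b_j\quad(j<r),\qquad f(x)=h^r\in\mathbb R^q .$$

Here $r\ge1$ and $W=W_L\cdots W_1$. Collect the later layers in $\theta$. Given a loss $\ell$, the training objective is

$$J=\widehat{\mathcal L}+\frac\lambda2\sum_{j=1}^L\|W_j\|_F^2+\frac\tau2\|b\|^2+\Omega(\theta),\qquad \widehat{\mathcal L}=\frac1n\sum_i\ell(f(x_i),y_i),\tag{3.1}$$

where $0<\lambda\le1$, $\tau\ge0$, and $\Omega$ is any regularizer. We use the known inequality (see Dai et al., 2021)

$$\sum_j\|W_j\|_F^2\ \ge\ L\sum_i\sigma_i(W)^p .\tag{3.2}$$

Some factorization attains equality whenever all inner dimensions are at least $\operatorname{rank}W$.

Let $F(h,y)$ be the loss as a function of $h^1=h$, with $\theta$ fixed. When $F$ is twice continuously differentiable in $h$, define

$$G=\nabla_W\widehat{\mathcal L}=\frac1n\sum_i\nabla F(Wx_i+b,y_i)\,x_i^\top,\qquad H=\nabla_b^2\widehat{\mathcal L}=\frac1n\sum_i\nabla^2F(Wx_i+b,y_i),$$

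and the scales

$$\rho=\max\{1,\|W\|\},\qquad\beta=\max\{\|G\|,\ \|H\|+\tau,\ 2\lambda\}.$$

**Definition 1 (Stable point).** A parameter value is *stable* if (1) $\nabla_{W_j}J=0$ for every $j$, (2) $H+\tau I\succeq0$, and (3) $2\tau\rho^2\le\lambda$.

Every second-order stationary point of $J$, and hence every local minimum, satisfies (1) and (2). Condition (3) says that the first bias is decayed weakly. It is automatic when $\tau=0$. Nothing is required of $\theta$, so the later layers may be trained or frozen.

**Definition 2 (Rank detection property).** A set of parameter values has the *rank detection property* if $\operatorname{rank}W\le k$ at each of them.

The property is one-sided, since a stationary point may miss relevant directions. Corollary 7 gives equality.

**Models of analysis.** We consider three models.

- *Deterministic:* the sample is arbitrary.
- *Independent nuisance:* the sample is i.i.d., and $Px$ is independent of $(Qx,y)$.
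- *Gaussian nuisance:* in addition, $Px\sim N(0,P)$.

The last model includes $x\sim N(0,I)$ with $y$ any random function of $Qx$. It also includes Gaussian mixtures with identity covariance and class means in $\mathcal S$.

## 4 Main results

### 4.1 Deterministic model

In the population, Gaussian nuisance gives $GP=HWP$. The following quantity measures how far a sample is from this identity.

**Definition 3 (Stein residual).** For $\Sigma\succ0$, let

$$\delta_\Sigma=\big\|(G\Sigma^{-1/2}-HW\Sigma^{1/2})P\big\|,\qquad\delta=\delta_I .$$

**Theorem 4.** *Let $L\ge2$. The following hold at every stable point, for every sample and every $k$-dimensional subspace $\mathcal S$.*

*(a) We have $\|WP\|\le2\rho^2\delta/\lambda$. Moreover, $\operatorname{rank}W\le k$ if*

$$\delta<\frac{\lambda}{2\rho}\Big(\frac{\lambda}{2\beta}\Big)^{\frac1{2L-2}} .\tag{4.1}$$

*(b) Let $\kappa^{-1}I\preceq\Sigma\preceq I$ and $L\ge32\sqrt\kappa\log(\beta\rho/\lambda)$. Then $\operatorname{rank}W\le k$ if $\delta_\Sigma<\lambda/(4\rho)$.*

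**No identifiability.** The theorem needs no positive lower bound on the curvature or on the singular values of $W$. It also needs no ground-truth network.

**Noise tolerance.** For $L=2$, a residual of order $\lambda^{3/2}$ is tolerated. Each further factor raises the tolerance toward order $\lambda$. The residual may come from sampling, from corrupted labels, or from a target that has only approximately $k$ relevant directions.

### 4.2 Randomized models

Fix $R\ge1$. From now on, $C$ and $c$ are positive constants depending only on $R$, $r$ and $q$, unless stated otherwise. In particular, they do not depend on the widths or on $d,k,L,\lambda$.

**Definition 5.** A network is *$R$-bounded* if $\|W\|_F\le R$, and $\|A_j\|_F\le R$ and $\|h^j(0)\|_\infty\le R$ for all $j$. Here $h^j(0)$ is the value of layer $j$ at the input $x=0$.

We use two regularity conditions.

- **(C1)** $\mathbb E e^{\langle v,x\rangle^2/R^2}\le2$ for all unit vectors $v$. Also $\ell\ge0$ and $\mathbb E\ell(0,y)<\infty$.
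- **(C2)** The functions $\phi$ and $\ell(\cdot,y)$ are twice continuously differentiable. The quantities $|\phi'|$, $|\phi''|$, $\int|\phi''|$ and $\|\nabla^2\ell\|$ are at most $R$. Both $\phi''$ and $\nabla^2\ell(\cdot,y)$ are $R$-Lipschitz. Finally, $\mathbb E e^{\|\nabla\ell(0,y)\|^2/R^2}\le2$.

Condition (C2) covers tanh, sigmoid, softplus and GELU. It covers the logistic and cross-entropy losses, and the square loss with sub-Gaussian labels. Write $\mathcal L$ for the population risk, and put

$$\epsilon_n=\sqrt{d\log^3n/n}.$$

**Theorem 6 (Gaussian nuisance).** *Assume the Gaussian nuisance model, (C1) and (C2). With probability at least $1-3/n$, the following hold simultaneously for all $\lambda,\tau,\Omega$ and $L\ge2$.*

*(a) If*

$$n\ \ge\ C\,d\,\lambda^{-\frac{2L-1}{L-1}}\log^3n,\tag{4.2}$$

*then the $R$-bounded stable points have the rank detection property. They also satisfy $\|WP\|\le C\epsilon_n/\lambda$.*

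*(b) Suppose the network is trained on the correlated inputs $\Sigma^{1/2}x_i$, where $\kappa^{-1}I\preceq\Sigma\preceq I$. If $L\ge32\sqrt\kappa\log(C/\lambda)$ and $n\ge Cd\lambda^{-2}\log^3n$, then the $R$-bounded stable points have the rank detection property.*

**Overparameterization and tuning.** The number of parameters may far exceed $n$. Since the event does not depend on $\lambda$, this parameter may be chosen from the data.

**Gradient flow.** Weight decay itself supplies a norm bound. Suppose that $\phi$ and $\ell(\cdot,y)$ are analytic, $\phi(0)=0$, $\Omega=\frac\lambda2\|\theta\|^2$ and $\tau>0$. On the set $\{J\le J_0\}$ we have $\|W\|_F^2\le(2J_0/(\lambda L))^L$, so condition (3) holds for small $\tau$. The whole set is $R$-bounded for some $R$ that depends on $J_0,\lambda,\tau,L,r,\phi$ but not on the widths.

Gradient flow started in this set converges (Łojasiewicz, 1984). From almost every start, its limit has no direction of negative curvature (Bah et al., 2022). So once (4.2) holds for this $R$, the limit has rank at most $k$.

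**Corollary 7 (Exact dimension).** *Let $k\ge1$, and let $\mathcal L_{k-1}$ be the infimum of $\mathcal L$ over $R$-bounded networks with $\operatorname{rank}W\le k-1$. Under Theorem 6(a), every $R$-bounded stable point with $\mathcal L\le\mathcal L_{k-1}-\Delta$ for some $\Delta>0$ has rank exactly $k$. The sine of the largest angle between its row space and $\mathcal S$ is at most $C\epsilon_n/(\lambda\Delta)$.*

The sampling error of the gradient is of order $\sqrt{d/n}$, so one might expect $d/\lambda^2$ samples to be enough in part (a). They are not.

**Theorem 8 (Lower bound).** *There is an absolute constant $R$ such that, for each $L\ge2$, there are $c_L,\lambda_L>0$ with the following property. Let $d\ge2$, $\lambda\le\lambda_L$, and*

$$d/\lambda\ \le\ n\ \le\ c_L\,d\,\lambda^{-\frac{2L-1}{L-1}} .$$

*Then some problem with $x\sim N(0,I_d)$, $k=r=1$, $q=2$ and $\tau=0$ satisfies (C1) and (C2), and with probability at least $0.9$ every global minimizer of $J$ is $R$-bounded and has rank $2$.*

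Thus (4.2) is optimal in both $d$ and $\lambda$, apart from the logarithms. The hard problem is a weighted least squares problem that depends on $\lambda$ and $n$. A particular fixed problem may need fewer samples.

**Factorization is necessary.** Take $L=r=1$, $\tau=0$, the square loss, and two labels $\langle e_1,x\rangle+\zeta_j$ with independent Gaussian noise $\zeta_1,\zeta_2$. Let $n>d\ge2$. Given the inputs, the two rows of the ridge solution are independent and have densities. So the rank is $2$ almost surely, for every $n$ and $\lambda$.

For global minimizers, a third factor lets us drop both smoothness and Gaussianity.

**Theorem 9 (ReLU networks, independent nuisance).** *Assume the independent nuisance model and (C1). Let $\phi$ be the ReLU, let $\ell(\cdot,y)$ be $R$-Lipschitz, and take $\tau=0$ and $L\ge3$. The $R$-bounded global minimizers of $J$ have the rank detection property with probability at least*

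$$1-C\lambda^{-\frac L{L-2}}\sqrt{(d+\log n)/n}.$$

### 4.3 Geometric interpretation

We describe informally where the exponent comes from when $L=2$. Opening a new singular value costs $\lambda$ per unit, so a residual smaller than $\lambda$ cannot do it directly. Tilting an existing singular vector out of $\mathcal S$ is cheaper, because a tilt of size $t$ costs only about $\lambda t^2$. The residual therefore produces a tilt of size $\delta/\lambda$.

This tilt can store energy of order $\delta^2/\lambda$ in the curvature term. With bounded curvature, that energy exerts a force of order at most $\delta/\sqrt\lambda$. A new singular value can open only when this force reaches $\lambda$, which means $\delta\gtrsim\lambda^{3/2}$.

## 5 Proof of the Deterministic Result

The proof of Theorem 4(a) has three steps.

1. Stationarity determines the gradient on the range of $W$.
2. For $z\perp\mathcal S$, the vector $Wz$ then solves a positive definite system with a small right-hand side. This bounds two weighted norms of it.
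3. The two bounds are incompatible with $z$ being a unit vector in the row space of $W$.

We may assume $W\neq0$.

### 5.1 Optimality condition

The next lemma is the usual balancedness computation (Arora et al., 2018).

**Lemma 10.** *If $\nabla_{W_j}J=0$ for all $j$, then $U^\top G=-\lambda D^{p-1}V^\top$.*

*Proof.* The $j$-th condition reads

$$(W_L\cdots W_{j+1})^\top G\,(W_{j-1}\cdots W_1)^\top=-\lambda W_j .$$

Multiply it on the right by $W_j^\top$, and multiply the $(j+1)$-th condition on the left by $W_{j+1}^\top$. The left sides agree, so $W_jW_j^\top=W_{j+1}^\top W_{j+1}$. Repeated substitution gives $W^\top W=(W_1^\top W_1)^L$.

Multiplying the first condition on the left by $W_1^\top$ now gives $W^\top G=-\lambda W_1^\top W_1=-\lambda VD^pV^\top$. Multiply on the left by $D^{-1}V^\top$. ∎

### 5.2 Bounding two weighted norms

Put $\bar\lambda=\lambda/2$ and $\alpha=\bar\lambda/\rho^2$, and define

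$$A=\lambda D^{p-2}-\tau I,\qquad K=U^\top(H+\tau I)U .$$

Since $\sigma_i^{p-2}\ge\rho^{-2}$, stability gives

$$A\succeq\bar\lambda D^{p-2}\succeq\alpha I,\qquad0\preceq K\preceq\beta I .\tag{5.1}$$

Let $z\perp\mathcal S$ be a unit vector, and let $w=DV^\top z$, so that $Wz=Uw$. By Lemma 10,

$$U^\top(G-HW)z=-\lambda D^{p-2}w-U^\top HUw=-(A+K)w .$$

Hence $\|(A+K)w\|\le\delta$, and

$$w^\top Aw+w^\top Kw\le\delta\|w\| .\tag{5.2}$$

It follows that $\|w\|\le\delta/\alpha$, which is the claimed bound on $\|WP\|$. Substituting this into (5.2) gives the first weighted bound,

$$w^\top Aw\le\delta^2/\alpha .\tag{5.3}$$

Inequality (5.2) also gives $w^\top Kw\le\delta\|w\|-\alpha\|w\|^2\le\delta^2/(4\alpha)$. Since $K^2\preceq\beta K$, we get $\|Kw\|\le\frac\delta2\sqrt{\beta/\alpha}$. Because $\beta\ge2\lambda\ge4\alpha$, this yields the second weighted bound,

$$\|Aw\|\le\delta+\|Kw\|\le\delta\sqrt{\beta/\alpha}.\tag{5.4}$$

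### 5.3 Excluding an extra direction

Suppose $\operatorname{rank}W>k$. Then the row space of $W$ meets $\mathcal S^\perp$ in a unit vector $z=Va$. For this vector, $\|a\|=1$ and $w=Da$. As $A$ is diagonal, (5.1), (5.3) and (5.4) give

$$\sum_i\sigma_i^{p}a_i^2\le\frac{\delta^2}{\alpha\bar\lambda},\qquad\sum_i\sigma_i^{2p-2}a_i^2\le\frac{\delta^2\beta}{\alpha\bar\lambda^2}.$$

The exponents satisfy $(L-2)p+(2p-2)=0$. Hölder's inequality therefore gives

$$1=\sum_ia_i^2\le\Big(\sum_i\sigma_i^pa_i^2\Big)^{\frac{L-2}{L-1}}\Big(\sum_i\sigma_i^{2p-2}a_i^2\Big)^{\frac1{L-1}}\le\frac{\delta^2\rho^2}{\bar\lambda^2}\Big(\frac\beta{\bar\lambda}\Big)^{\frac1{L-1}} .$$

This contradicts (4.1) and proves part (a).

### 5.4 Correlated inputs

Let $\Lambda=\log(\beta\rho/\lambda)\ge\log2$. The hypothesis of part (b) implies $p\le1/2$. By Lemma 10, $\lambda\sigma_i^{p-1}\le\|G\|\le\beta$, so $(\lambda/\beta)^2\le\sigma_i\le\rho$. Thus $|p\log\sigma_i|\le4\Lambda/L\le1/(8\sqrt\kappa)$, and

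$$\|D^p-I\|\le1/(4\sqrt\kappa).$$

Suppose $\operatorname{rank}W>k$. The subspace $\Sigma^{1/2}\mathcal S^\perp$ has codimension $k$, so some unit vector $z\perp\mathcal S$ satisfies $\Sigma^{1/2}z=Va$. Put $g=V^\top\Sigma^{-1/2}z$. Then $a^\top g=1$, $\|a\|\le1$ and $\|g\|\le\sqrt\kappa$. It follows that $a^\top D^pg\ge3/4$.

Let $w=W\Sigma^{1/2}z=UDa$, which has norm at most $\rho$. By Lemma 10 and stability,

$$\rho\,\delta_\Sigma\ \ge\ -w^\top(G\Sigma^{-1/2}-HW\Sigma^{1/2})z=\lambda\,a^\top D^pg+w^\top Hw\ \ge\ \tfrac34\lambda-\tau\rho^2\ \ge\ \tfrac14\lambda .$$

This contradicts the assumption on $\delta_\Sigma$ and completes the proof of Theorem 4. ∎

## 6 Proof of Results for Randomized Cases

We need $G$ and $H$ to concentrate uniformly, with no dependence on the widths. The approach combines uniform convergence of derivatives (Mei et al., 2018; Foster et al., 2018) with layerwise norm bounds (Neyshabur et al., 2015). Standard facts about nets, symmetrization and sub-Gaussian vectors are in Vershynin (2018). Put $\omega=\sqrt{(d+\log n)/n}$.

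For a class $\mathcal G\subset\mathbb R^n$, let $\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\frac1n\sum_i\varepsilon_ig_i|$, where the $\varepsilon_i$ are independent random signs. Taking the closed absolutely convex hull does not change $\mathfrak R$.

We also use the following contraction rule. If the maps $\psi_i:\mathbb R^s\to\mathbb R$ are $M$-Lipschitz and vanish at $0$, then

$$\mathfrak R\big\{(\psi_i(g_i^1,\dots,g_i^s))_i:\ g^j\in\mathcal G_j\big\}\le2\sqrt2\,M\sum_j\mathfrak R(\mathcal G_j).\tag{6.1}$$

This is the vector contraction inequality of Maurer (2016), applied to $\pm\psi_i$ after adding $0$ to each class. The maps need only be Lipschitz on a box containing $0$ and their arguments.

For a unit vector $u\in\mathbb R^m$, let $\partial$ denote the derivative along $u$ with respect to $h^1$.

**Lemma 11 (Complexity of a network and its derivatives).** *Fix inputs with $\|x_i\|\le B$, where $B\ge1$, and let $\phi$ satisfy (C2). As $f$ ranges over $R$-bounded networks and $u$ over unit vectors, each coordinate of $f$, $\partial f$ and $\partial^2f$ ranges over a class with $\mathfrak R\le CB/\sqrt n$. Also $\|\partial f\|,\|\partial^2f\|\le C$ at every input. The claim for $f$ also holds for the ReLU.*

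*Proof.* Call a class *small* if $\mathfrak R\le CB/\sqrt n$. Write unit $\iota$ of a layer as $h_\iota=c_\iota+z_\iota$, where $c_\iota=h_\iota(0)\in[-R,R]$.

We show by induction that each layer has small absolutely convex classes $\mathcal Z,\mathcal Z',\mathcal Z''$, bounded entrywise by $CB$, $C$ and $C$, with the following property. For every network and every $u$, there are numbers $t_\iota\ge0$ such that

$$z_\iota\in t_\iota\mathcal Z,\qquad\partial h_\iota\in t_\iota\mathcal Z',\qquad\partial^2h_\iota\in t_\iota\mathcal Z'',\qquad\sum_\iota t_\iota^2\le C .$$

In the first layer, $z_\iota=\langle w_\iota,x\rangle$, $\partial h_\iota=u_\iota$ and $\partial^2h_\iota=0$. Take $t_\iota=\|w_\iota\|+|u_\iota|$. The three classes are the linear functions of norm at most one, the constants in $[-1,1]$, and $\{0\}$.

A unit of the next layer with incoming weights $a$ has

$$z=\sum_\iota a_\iota[\phi(c_\iota+z_\iota)-\phi(c_\iota)],\qquad\partial h=\sum_\iota a_\iota\phi'(h_\iota)\,\partial h_\iota,$$

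$$\partial^2h=\sum_\iota a_\iota\big[\phi''(h_\iota)(\partial h_\iota)^2+\phi'(h_\iota)\,\partial^2h_\iota\big].$$

We claim that each summand is $a_\iota t_\iota$ times a member of a fixed small class with the required entrywise bound. For the two derivatives this follows from (6.1), because $t_\iota\le C$ and because $\phi'$ and $\phi''$ are bounded and Lipschitz.

For the value, take $\bar z\in\mathcal Z$ and $t>0$. Taylor's formula gives

$$\frac{\phi(c+t\bar z)-\phi(c)}t=\phi'(c)\bar z+\int_0^\infty\!\phi''(c+s)\Big(\bar z-\frac st\Big)_+ds+\int_0^\infty\!\phi''(c-s)\Big(-\bar z-\frac st\Big)_+ds .$$

This lies in $2R$ times the closed absolutely convex hull of

$$\mathcal Z\cup\{(\bar z-s)_+:\ \bar z\in\mathcal Z,\ 0\le s\le CB\},$$

since larger shifts give zero. That class is small by (6.1). For the ReLU, the same quotient equals $(\bar z-|c|/t)_+$ or $\bar z+(-\bar z-|c|/t)_+$, so it lies in the same set.

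Finally, $\sum_\iota|a_\iota|t_\iota\le C\|a\|$. Take the new classes to be $C$ times the hulls of these classes, and give the new unit the number $\|a\|$. The squares of these numbers sum to $\|A_j\|_F^2\le R^2$. This completes the induction, and the last layer gives the lemma. ∎

**Lemma 12 (Tails).** *Assume (C1) and (C2). Put $Y=\|\nabla\ell(0,y)\|$ and $T_0=2R\sqrt{\log2n}$. With probability at least $1-1/n$, the empirical and population root mean squares of*

$$(Y-T_0)_+,\qquad(|\langle v,x\rangle|-T_0)_+,\qquad(\|Wx\|-RT_0)_+$$

*are at most $C\omega$, for all $\|v\|=1$ and $\|W\|_F\le R$.*

*Proof.* Suppose $\mathbb Ee^{\xi^2/R^2}\le2$, and let $Z=(2|\xi|-T_0)_+^2/(4R^2)$. When $Z>0$ we have $Z\le\xi^2/R^2-\log2n$. So $\mathbb Ee^Z\le1+1/n$. Hence $\mathbb EZ\le1/n$, and $n$ independent copies satisfy $\mathbb P(\sum_iZ_i\ge s)\le e^{1-s}$.

Apply this with $s=C(d+\log n)$ to $Y$ and to $\langle v,x\rangle$, for $v$ in a $\frac12$-net $\mathcal N$ of the sphere with $|\mathcal N|\le5^d$. The sphere lies in $2\operatorname{conv}\mathcal N$, and $(|\langle v,x\rangle|-T_0)_+^2$ is convex in $v$. This proves the first two bounds.

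For the third, $\|Wx\|^2/R^2$ is a convex combination of $0$ and terms $\langle v_j,x\rangle^2$ with unit vectors $v_j$. Apply Jensen's inequality to the convex function $t\mapsto(\sqrt t-T_0)_+^2$. ∎

**Lemma 13 (Uniform concentration).** *Assume (C1), (C2) and $\epsilon_n\le1$. With probability at least $1-3/n$, every $R$-bounded network satisfies*

$$\|G-\mathbb EG\|+\|H-\mathbb EH\|\le C\epsilon_n .$$

*Also $\|\mathbb EG\|+\|\mathbb EH\|\le C$. Expectations are taken with the network held fixed.*

*Proof.* For unit vectors $u$ and $v$, the numbers $u^\top Gv$ and $u^\top Hu$ are the sample means of

$$\langle\nabla\ell,\partial f\rangle\langle v,x\rangle\qquad\text{and}\qquad\nabla^2\ell[\partial f,\partial f]+\langle\nabla\ell,\partial^2f\rangle .\tag{6.2}$$

The later layers are $C$-Lipschitz and $\|f(0)\|\le C$. So $\|\nabla\ell\|\le Y+C_0(1+\|Wx\|)$ for a constant $C_0$. The second moment of this bound is at most $C$, which bounds $\mathbb EG$ and $\mathbb EH$.

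Let $T=T_0+C_0(1+RT_0)$. In (6.2), project $\nabla\ell$ onto the ball of radius $T$ and clip $\langle v,x\rangle$ to $[-T,T]$. Each expression changes by at most

$$C(\|\nabla\ell\|-T)_+\big(1+|\langle v,x\rangle|\big)+CT(|\langle v,x\rangle|-T)_+ .$$

We have $(\|\nabla\ell\|-T)_+\le(Y-T_0)_++C_0(\|Wx\|-RT_0)_+$. On the event of Lemma 12, the root mean square of $\langle v,x\rangle$ is at most $T_0+C\omega\le CT$. By Cauchy–Schwarz, both the empirical and the population means change by at most $CT\omega$.

The clipped expressions are bounded by $CT^2$. They are $CT^2$-Lipschitz functions of $(f,\partial f,\partial^2f,\langle v,x\rangle)$ and vanish at $0$. Also $\mathbb E\max_i\|x_i\|\le C\sqrt{d+\log n}$. Symmetrization, (6.1) and Lemma 11 therefore bound their expected uniform deviations by $CT^2\omega$.

McDiarmid's inequality adds $CT^2\sqrt{\log n/n}$, with failure probability $1/n$ for each of the two families. Finally, $T^2\omega\le C\epsilon_n$. ∎

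### 6.1 Proof of Theorem 6 and Corollary 7

The sample size conditions imply $\epsilon_n\le1$. Work on the event of Lemma 13, which does not involve $\lambda,\tau,\Omega$ or $L$.

Fix a network and condition on $(Qx,y)$. Both $\nabla F$ and $\nabla^2F$ grow at most linearly, so Gaussian integration by parts in $Px$ gives

$$(\mathbb EG)P=(\mathbb EH)WP .$$

Hence $\delta\le C\epsilon_n$ for every $R$-bounded network. At an $R$-bounded stable point we also have $\rho\le R$ and $\beta\le C$. The right side of (4.1) is then at least $c\lambda^{(2L-1)/(2L-2)}$, and Theorem 4(a) proves part (a).

For part (b), a network with first layer $W$ on inputs $\Sigma^{1/2}x$ is the same as one with first layer $W\Sigma^{1/2}$ on inputs $x$. The second network is also $R$-bounded. Its gradient is $G\Sigma^{-1/2}$ and its bias Hessian is $H$. Therefore $\delta_\Sigma\le C\epsilon_n$ and $\beta\le C$, and Theorem 4(b) applies.

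In Corollary 7, the condition on the risk excludes rank below $k$. Now shrink $\sigma_k$ continuously to zero. The network stays $R$-bounded, so its risk changes by at most $\sigma_k\sup\|\mathbb EG\|\le C\sigma_k$. Thus $\sigma_k\ge c\Delta$, and

$$\|V^\top P\|\le\|WP\|/\sigma_k\le C\epsilon_n/(\lambda\Delta).\qquad∎$$

### 6.2 Proof of Theorem 8

In this subsection $C$ may depend on $L$. The construction has two outputs. The first has a large but noisy row, and the second has a small but accurately determined row. We show that they cannot share a direction.

**The problem.** Let $M$ be a constant chosen at the end, and set

$$\gamma=\lambda^{\frac1{2L-2}},\qquad\mu=128L\lambda,\qquad\nu=\mu M\gamma\sqrt{n/d}.$$

With $c_L=(128LM)^{-2}$ we have $\nu\le1$. We take $\lambda_L$ small depending on $L$ and $M$, so in particular $\mu\le1$.

Let $f(x)=Wx+b\in\mathbb R^2$, with all inner dimensions equal to $2$. Let $s=\langle e_1,x\rangle$, and let $\zeta\sim N(0,1)$ be independent of $x$. Define

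$$y=\Big(s+\frac\nu\mu\zeta,\ \sqrt\lambda\,s\Big),\qquad\ell(h,y)=\frac\mu2(h_1-y_1)^2+\frac12(h_2-y_2)^2 .$$

Here $\mathcal S=\operatorname{span}(e_1)$. Since $\nabla\ell(0,y)=-(\mu s+\nu\zeta,\sqrt\lambda s)$, conditions (C1) and (C2) hold with an absolute $R$. The objective is coercive, so it has minimizers.

Let $\widehat\Sigma$ be the centered sample covariance. Let $\hat w$ be the least squares slope for the first label. After optimizing $b$ and using (3.2), the rows $w_1,w_2$ of any global minimizer minimize

$$\Phi(W)=\frac\mu2\|w_1-\hat w\|_{\widehat\Sigma}^2+\frac12\|w_2-\sqrt\lambda e_1\|_{\widehat\Sigma}^2+\frac{\lambda L}2(\sigma_1^p+\sigma_2^p),$$

where $\|w\|_{\widehat\Sigma}^2=w^\top\widehat\Sigma w$.

Given the inputs, $\hat w-e_1\sim N(0,M^2\gamma^2\widehat\Sigma^{-1}/d)$. Also $\sqrt{d/n}\le\sqrt\lambda\le\gamma$. Standard covariance and chi-square bounds give an absolute constant $C_1$ such that, with probability at least $0.9$,

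$$\|\widehat\Sigma-I\|\le C_1\gamma\le\tfrac12,\qquad\|\hat w-e_1\|\le C_1M\gamma\le\tfrac14,\qquad\|P\hat w\|\ge M\gamma/C_1,\tag{6.3}$$

and the sample means of $x$ and of $\nu\zeta/\mu$ have norm at most $1$. We work on this event. The constants $C$ below do not depend on $M$.

**The minimizer is bounded.** The matrix with rows $\hat w$ and $\sqrt\lambda e_1$ has $\Phi\le2L\lambda$. Hence every minimizer has $\|w_1-\hat w\|\le\frac14$ and $\|w_2-\sqrt\lambda e_1\|^2\le8L\lambda$. In particular,

$$\tfrac12\le\|w_1\|\le\tfrac32,\qquad\|w_2\|\le C\sqrt\lambda .$$

The optimal bias is $\bar y-W\bar x$, where bars denote sample means. So the network is $R$-bounded for an absolute $R$.

**The second row fixes the direction.** Suppose a minimizer has rank one. Then $w_2=tw_1$ with $|t|\le C\sqrt\lambda$. Put $v=w_1/\|w_1\|$ and $\eta=\|w_2-\sqrt\lambda e_1\|$.

Replace $w_2$ by $\sqrt\lambda e_1$. This lowers the loss by at least $\eta^2/4$. Each singular value moves by at most $\eta$, so the penalty rises by at most $\lambda L\eta^p$. Minimality gives $\eta^{2-p}\le4L\lambda$, and so $\eta\le C\sqrt\lambda\,\gamma$. The line spanned by $v$ passes within $\eta$ of $\sqrt\lambda e_1$. Therefore

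$$\|Pv\|\le\eta/\sqrt\lambda\le C\gamma .$$

**The first row cannot follow.** Apply Lemma 10 with $U=(1,t)^\top/\sqrt{1+t^2}$. It gives

$$\mu\widehat\Sigma(w_1-\hat w)+t\widehat\Sigma(w_2-\sqrt\lambda e_1)=-\lambda'v,\qquad\lambda'=\lambda\sigma_1^{p-1}\sqrt{1+t^2}\le C\lambda .$$

Solving for $\hat w$ and applying $P$, we obtain

$$\|P\hat w\|\le\|Pw_1\|+\frac{|t|\eta}\mu+\frac{\lambda'}\mu\big(\|Pv\|+\|\widehat\Sigma^{-1}-I\|\big)\le C_2\gamma,$$

where $C_2$ depends only on $L$. With $M=2C_1C_2$, this contradicts (6.3). Since $w_1\ne0$, the rank is $2$. ∎

### 6.3 Proof of Theorem 9

Consider an $R$-bounded global minimizer with $\sigma:=\sigma_{k+1}(W)>0$. Its factorization attains equality in (3.2). We bound $\sigma$ from below and from above.

**A nonzero singular value is not too small.** This step follows the argument for $\ell_p$ penalties in X. Chen et al. (2010). By symmetrization, (6.1) and Markov's inequality,

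$$\sup_{\|v\|=1}\frac1n\sum_i|\langle v,x_i\rangle|\le R+1$$

with probability at least $1-C\omega$. On this event, deleting the singular value $\sigma$ raises $\widehat{\mathcal L}$ by at most $C\sigma$. It lowers the penalty by $\frac{\lambda L}2\sigma^p$. Hence $\sigma^{1-p}\ge c\lambda$, and

$$\tfrac{\lambda L}2\sigma^p\ge c\lambda^{L/(L-2)} .\tag{6.4}$$

**The nuisance can be moved into the bias.** Let $x'$ be an independent copy of $x$, and define $f_{x'}(x)=f(Qx+Px')$. This is the network with first layer $(WQ,\ b+WPx')$ and the same $\theta$. By independence, $\mathbb E_{x'}\mathcal L(f_{x'})=\mathcal L(f)$.

Let $e(f)$ be the empirical mean of $\ell(f(x),y)-\ell(0,y)$ minus its population mean. Put

$$\Xi=\sup_f|e(f)|+\mathbb E_{x'}\sup_f|e(f_{x'})|,$$

where both suprema are over $R$-bounded $f$. Apply symmetrization, (6.1) and Lemma 11 to the inputs $x_i$, and then to the inputs $Qx_i+Px'$ with $x'$ fixed. This gives $\mathbb E\,\Xi\le C\omega$.

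By the definition of $\Xi$, we have $\mathbb E_{x'}\widehat{\mathcal L}(f_{x'})\le\widehat{\mathcal L}(f)+\Xi$. So some $x'$ satisfies $\widehat{\mathcal L}(f_{x'})\le\widehat{\mathcal L}(f)+\Xi$. The matrix $WQ$ has rank at most $k$, and $\sigma_i(WQ)\le\sigma_i(W)$ for all $i$. Passing to $f_{x'}$ therefore lowers the penalty by at least $\frac{\lambda L}2\sigma^p$.

Minimality and (6.4) now force $\Xi\ge c\lambda^{L/(L-2)}$. By Markov's inequality, this has probability at most $C\omega\lambda^{-L/(L-2)}$. ∎

## 7 Conclusion and Future Directions

Weight decay on a factorized first layer removes all surplus singular values, even when the network is nonlinear, misspecified, trained on noisy labels and only locally optimal. For smooth norm-bounded networks with Gaussian nuisance, the sample size that guarantees this is $d\lambda^{-(2L-1)/(L-1)}$, up to logarithmic factors.

Several questions remain. Our ReLU theorem covers only global minimizers with $L\ge3$, and we do not claim that its exponent is optimal. We do not know whether correlated inputs need as many as $\sqrt\kappa$ factors. It would also be useful to find natural conditions under which $d/\lambda^2$ samples suffice with two factors.

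## Appendix: Differences to Tsikouras et al. (2025)

**Population and sample.** Their analysis concerns the population risk, where the Stein residual is zero. Theorem 6 concerns the training objective, where the residual is in general nonzero.

**Distance and rank.** They bound $\|WP\|_F$, and the first assertion of Theorem 4(a) is the analogue of their bound for a factorized layer. On a noisy sample, $WP$ is in general nonzero, so such a bound does not control the rank. For the unfactorized layer that they study, rank detection can fail at every sample size (Section 4.2).

**Proof techniques.** Both proofs use Stein's identity and the sign of the bias Hessian. The exact conclusion comes from the second weighted bound (5.4), which uses the upper bound on that Hessian, together with the interpolation in Section 5.3.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
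- F. Bach. Consistency of trace norm minimization. *JMLR*, 2008.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.
- F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 2011.
- K. Chen, C. Yi, H. Yang. Towards better generalization: Weight decay induces low-rank bias for neural networks. arXiv:2410.02176, 2024.
- X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 2010.
- Y. Chen, Y. Li, K. Liu, F. Ruan. Kernel learning in ridge regression "automatically" yields exact low rank solution. Preprint, 2023.
- Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.
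- D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
- T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. Preprint, 2022.
- A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023.
- J. Kim, J. Kim, E. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). *ICML*, 2025.
- S. Kobayashi, Y. Akram, J. von Oswald. Weight decay induces low-rank attention layers. *NeurIPS*, 2024.
- K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
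- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.
- A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- S. Parkinson, G. Ongie, R. Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598, 2023.
- N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.
- N. Tsikouras, Y. Pantis, I. Mitliagkas, C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. arXiv:2510.19382, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
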